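\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{Capacity Regions for Authentication When the Forger's Channel Is Also Noisy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The discrete memoryless adversarial substitution channel has three links: sender to receiver, sender to adversary, and adversary to receiver. The known capacity theorem for keyed authentication on this channel takes the third link to be noiseless. We allow all three links to be arbitrary and study the trade-off between message rate, key rate and forgery exponent. Against a closed-loop forger, who learns each received symbol after causing it, we find the typical authentication region of every channel triple in single-letter form. For the stricter average criterion, against closed-loop or open-loop forgers, we give single-letter bounds that fix the key rate within a factor of two. They give the exact region when there is no key or when the adversary's observation is less noisy than the receiver's. If the key is replaced by shared entanglement, with all transmissions still classical, we find the average region of every triple. It does not depend on what the adversary observes, and it violates the square-root bound for classical keys. The average region for a classical key and a receiver with a secrecy advantage is bounded but not determined here.
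\end{abstract}

\section{Introduction}
A receiver authenticates a transmission by looking for something in it that a forger cannot reproduce. Over noiseless links only a secret key can serve. With $n\kappa$ key bits, a forger then succeeds with probability at least $2^{-n\kappa/2}$ \cite{GMS,Simmons}. Maurer derived such bounds by treating verification as a hypothesis test \cite{Maurer}.

Noise offers two further defenses. Lai, El Gamal and Poor showed that noise in the adversary's observation can hide the key from him \cite{Lai}. Gungor and Koksal also used noise on the link from the adversary to the receiver, which stamps his transmissions with a fingerprint, and they bounded the resulting exponents \cite{GK}.

Perazzone, Graves, Yu and Blum asked for the whole region of achievable message rates $r$, forgery exponents $\alpha$ and key rates $\kappa$ \cite{PGYB}. They defined the three-link channel DM-ASC$(t,q,\tilde t)$ and gave an inner bound for a noiseless forging link $\tilde t$. They observed that a converse would force $r$ and $\alpha$ to share the channel capacity. Later they improved the inner bound \cite{PartI}, and found the exact region under a \emph{typical} criterion that discounts rare observations by the adversary \cite{PartII}. Both papers keep $\tilde t$ noiseless. For noisy $\tilde t$ and no key, Tu and Lai found the exponent at rate zero and bounded it at positive rates \cite{TuLai}. To our knowledge, no region has been determined in which the key and the fingerprint act together.

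We prove three coding theorems for arbitrary $(t,q,\tilde t)$. The first gives the typical region against a closed-loop forger. It shows that the key, the secrecy of the main channel and the fingerprint interact only through a time-sharing variable. The second concerns the average criterion of \cite{PGYB}, for closed-loop and open-loop forgers. It is exact for keyless codes, and for all key rates when $q$ is less noisy than $t$. Otherwise it locates the key rate within a factor of two. The third shows that the outer bound of the second is the exact average region, for every $q$, when the key is an entangled state. As a consequence, $r+\alpha$ is always limited by the capacity of $t$ if and only if the forger can produce the capacity-achieving output distribution.

\section{Notation, Model, and Metrics}

\subsection{Notation}
Alphabets are finite and logarithms are binary. We write $\KL$ for relative entropy, $h$ and $d(\cdot\|\cdot)$ for binary entropy and divergence, and $|a|^+=\max(a,0)$. For a channel $t$, put $t_x=t(\cdot|x)$, and let $t^{\otimes n}$ be its memoryless extension. The channel $q$ is \emph{less noisy} than $t$ if $I(U;Z)\ge I(U;Y)$ for every Markov chain $U-X-(Y,Z)$, where $Y$ and $Z$ are the outputs of $t$ and $q$. A noiseless $q$ is an example.

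\subsection{Model}
Alice and Bob share a key $K$, uniform on $\mcf K$. Alice has an independent message $M$, uniform on $\mcf M$, and sends $X^n$ drawn from an encoder $f(\cdot|M,K)$. If the adversary Gr\'ima does not attack, Bob receives $Y^n$ through $t^{\otimes n}$. If he attacks, he receives all of $Z^n$ through $q^{\otimes n}$, and Bob instead receives the output of the memoryless channel $\tilde t$ driven by Gr\'ima's input $\tilde X^n$. Bob's decoder $\varphi(\cdot|y^n,k)$ returns a message or the alarm $\mathbf{!}$. We write $C$ for the capacity of $t$.

An \emph{open-loop} forger chooses $\tilde X^n$ as a randomized function of $Z^n$. This is the forger of \cite{PGYB}. A \emph{closed-loop} forger chooses $\tilde X_i$ as a randomized function of $(Z^n,\tilde X^{i-1},Y^{i-1})$. This is appropriate when the noise in $\tilde t$ arises in his own transmitter, whose emissions he can monitor, and it is the conservative assumption otherwise. The two coincide when $\tilde t$ is noiseless.

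We identify an attack with the law $\psi(y^n|z^n)$ that it induces. Let $\mcf H$ be the convex hull of the distributions $\tilde t(\cdot|\tilde x)$. The closed-loop attacks are exactly those whose conditional laws $\psi(\cdot|z^n,y^{i-1})$ all lie in $\mcf H$. Define
\[
\Delta(p)=\min_{s\in\mcf H}\KL(p\|s),\qquad
\Delta(Y|V)=\sum_v p_V(v)\,\Delta(p_{Y|V=v}),\qquad \Delta(Y)=\Delta(p_Y),
\]
and let $s_p$ denote a minimizer in $\Delta(p)$. The function $\Delta$ is convex, so $\Delta(Y)\le\Delta(Y|V)\le\Delta(Y|X)$ whenever $V-X-Y$.

We assume throughout that Gr\'ima can produce every output symbol with positive probability, so that $\Delta$ is finite. The other case is trivial. A symbol that neither party can produce may be deleted. If only Alice can produce it, she can make it appear in a preamble of length $o(n)$, and Bob can then reject every forgery.

\subsection{Performance Metrics}
A code $(f,\varphi)$ has rate $n^{-1}\log|\mcf M|$ and key rate $n^{-1}\log|\mcf K|$. Its message error is the probability that Bob fails to output $M$ when there is no attack. Its type I error under $\psi$ is
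\[
\omega(\psi,z^n,m,k)=\sum_{y^n}\psi(y^n|z^n)\,\varphi(\mcf M\setminus\{m\}\,|\,y^n,k).
\]
The code has \emph{average} exponent $\alpha$ \cite{PGYB} if $\E\,\omega(\psi,Z^n,M,K)\le2^{-n\alpha}$ for every allowed $\psi$. It has \emph{typical} exponent $\alpha$ with tolerance $\epsilon$ \cite{PartII} if $\Pr(\omega(\psi,Z^n,M,K)>2^{-n\alpha})\le\epsilon$ for every allowed $\psi$.

\begin{define}
A triple $(r,\alpha,\kappa)$ with $r>0$ and $\alpha,\kappa\ge0$ is \emph{achievable} if, for every $\gamma>0$ and all large $n$, some code has rate at least $r-\gamma$, key rate at most $\kappa+\gamma$, exponent $\alpha-\gamma$, and message error (and tolerance) at most $\gamma$. The average and typical regions are $\mcf C_A^\ell$ and $\mcf C_T^\ell$, where $\ell=o$ for open-loop and $\ell=c$ for closed-loop forgers.
\end{define}
Markov's inequality gives $\mcf C_A^\ell\subseteq\mcf C_T^\ell$. Every closed-loop region is contained in its open-loop counterpart.

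\begin{define}
In a code with a \emph{quantum key}, Alice and Bob share a finite-dimensional state $\rho_{AB}$, uncorrelated with $M$ and with Gr\'ima. The key rate is $n^{-1}\log\dim B$. Alice obtains $X^n$ from a measurement of $A$ that depends on $M$. Bob obtains his output from a measurement of $B$ that depends on $Y^n$. The average exponent refers to the probability that, under attack, this output is neither $M$ nor $\mathbf{!}$. The resulting region is $\mcf C_Q^\ell$.
\end{define}
All three channels remain classical in this definition.

\section{Background}

\subsection{Simmons' and Lai's Strategies}
Simmons' strategy spends two key bits for each bit of exponent. One protects against impersonation, and the other stays hidden after a valid transmission has been seen. Lai's strategy sends the key through a wiretap code and spends one bit, as long as the channel has secrecy to offer. The inner bound of \cite{PGYB} applies the two in sequence. This gives constraints on $r+\alpha$, on $2\alpha-\kappa$ and on $\alpha-\kappa$. The same three combinations appear in Theorem~\ref{thm:closed}, applied to the part of the exponent that the key supplies.

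\subsection{Fingerprint Tests}
Bob can also ask whether his observation looks like an output of Gr\'ima's channel \cite{GK,TuLai}. Against a single target distribution $p$, the best exponent of such a test is $\Delta(p)$, even if the adversary adapts to past samples \cite{BHLP}. In a code, the target changes with the codeword. A forger can then aim at many codewords at once, and an adaptive one can steer toward whichever becomes most likely. Our theorems measure both effects.

\subsection{Quantum Keys}
Curty and Santos proposed authenticating a bit with an entangled pair \cite{CS}, and Barnum studied quantum codes as a way around the square-root bound \cite{Barnum}. Nikolopoulos and Fischlin showed that a broad class of prepare-and-measure schemes does no better than classical ones, and pointed to interaction and entanglement as remaining options \cite{NF}. Those schemes transmit quantum states. Ours sends one classical codeword.

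\section{Authentication Capacity Region}
We begin with the closed-loop typical region.

\begin{theorem}\label{thm:closed}
For every DM-ASC$(t,q,\tilde t)$, the region $\mcf C_T^c$ consists of the triples for which some $\beta\ge0$ and some Markov chain $V-W-U-X-(Y,Z)$ satisfy
\begin{equation}\label{eq:region}
\begin{aligned}
\alpha&\le\beta+\Delta(Y|V),\\
r+\beta&\le I(U;Y|V),\\
2\beta-\kappa&\le I(U;Y|W)-I(U;Z|W),\\
\beta&\le\kappa .
\end{aligned}
\end{equation}
Here $p_{Y|X}=t$ and $p_{Z|X}=q$. It suffices to take $|\mcf V|\le4$, $|\mcf W|\le4(|\mcf X|+2)$ and $|\mcf U|\le4(|\mcf X|+2)^2$.
\end{theorem}
\begin{IEEEproof}
The converse is in Appendix~\ref{app:conv} and the code is in Appendix~\ref{app:code}.
\end{IEEEproof}

The exponent splits into a keyed part $\beta$ and a fingerprint part $\Delta(Y|V)$. The public schedule $V$ lets Alice give up rate in order to use outputs that Gr\'ima finds hard to imitate. For noiseless $\tilde t$ we have $\Delta=0$, and the theorem gives the region determined in \cite{PartII}.

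The converse compares a forgery with a second legitimate transmission under the same key, as in \cite{Maurer}. The new step is to place Gr\'ima's entire observation inside $V$. The chain rule for the forging cost and the Csisz\'ar--K\"orner identity \cite{CK} then produce nested auxiliary variables.

For the average criterion, define for $0<r\le C$ and $a\ge0$
\begin{align}
E_o(r,a)&=\max_{p_X:\ I(X;Y)\ge r}\ \min\{\,a+\Delta(Y|X),\ I(X;Y)+\Delta(Y)-r\,\},\label{eq:Eo}\\
E_c(r,a)&=\max\{\,\beta+\Delta(Y|V):\ 0\le\beta\le a,\ r+\beta\le I(X;Y|V),\ V-X-Y\,\},\label{eq:Ec}
\end{align}
and let
\[
\mcf E^\ell(\theta)=\{(r,\alpha,\kappa):0<r\le C,\ \kappa\ge0,\ 0\le\alpha\le E_\ell(r,\theta\kappa)\}.
\]
Three values of $V$ suffice in \eqref{eq:Ec}, by Carath\'eodory's theorem. The maximization \eqref{eq:Eo} is concave, because
\begin{equation}\label{eq:radius}
I(X;Y)+\Delta(Y)=\min_{s\in\mcf H}\sum_xp_X(x)\KL(t_x\|s).
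\end{equation}

\begin{theorem}\label{thm:avg}
For every DM-ASC$(t,q,\tilde t)$ and $\ell\in\{o,c\}$,
\[
\mcf E^\ell(1/2)\subseteq\mcf C_A^\ell\subseteq\mcf C_T^\ell\subseteq\mcf E^\ell(1).
\]
In particular, the optimal keyless exponent is $E_\ell(r,0)$ for every $q$. If $q$ is less noisy than $t$, then $\mcf C_A^\ell=\mcf C_T^\ell=\mcf E^\ell(1/2)$.
\end{theorem}

\begin{theorem}\label{thm:ent}
For every DM-ASC$(t,q,\tilde t)$ and $\ell\in\{o,c\}$, we have $\mcf C_Q^\ell=\mcf E^\ell(1)$. Maximally entangled keys achieve the whole region.
\end{theorem}
\begin{IEEEproof}
The codes for both theorems are in Appendix~\ref{app:avgcode} and the converses are in Appendix~\ref{app:avgconv}.
\end{IEEEproof}

The two terms of \eqref{eq:Eo} correspond to two attacks. Gr\'ima can imitate one codeword and gamble on the key, or he can imitate the output distribution and hope to land on some valid codeword. The codes show that no intermediate attack does better.

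Theorem~\ref{thm:ent} says that, for a single message and a less noisy adversary, one entangled pair does the work of two key bits. With all links noiseless the exponent is $\min(\kappa,C-r)$ rather than $\min(\kappa/2,C-r)$. Alice's tag reveals Bob's quantum state completely. That knowledge does not predict the outcome of the measurement Bob would make for a different message.

We can now say when authentication and communication must share the capacity.

\begin{cor}\label{cor:share}
Let $p_Y^*$ be the capacity-achieving output distribution of $t$, and suppose $C>0$. In each of the regions $\mcf C_A^\ell$, $\mcf C_T^\ell$ and $\mcf C_Q^\ell$, the inequality $r+\alpha\le C$ holds throughout if and only if $p_Y^*\in\mcf H$.
\end{cor}
\begin{IEEEproof}
All these regions lie in $\mcf E^o(1)$. If $p_Y^*\in\mcf H$, then \eqref{eq:radius} is at most $\max_x\KL(t_x\|p_Y^*)=C$. Otherwise $E_c(C,0)\ge\Delta(p_Y^*)>0$, so $(C,\Delta(p_Y^*),0)$ lies in every region.
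\end{IEEEproof}

For general $q$, the open-loop typical region is the regularization of Theorem~\ref{thm:closed}.

\begin{cor}\label{cor:open}
The region $\mcf C_T^o$ is the closure, within $r>0$, of $\bigcup_{j\ge1}j^{-1}\mcf C_T^c(t^{\otimes j},q^{\otimes j},\tilde t^{\otimes j})$. If $\Delta$ is affine on the convex hull of the $t_x$, then $\mcf C_T^o=\mcf C_T^c$.
\end{cor}
\begin{IEEEproof}
See Appendix~\ref{app:avgconv}.
\end{IEEEproof}

Two cases are not resolved by these results. We have no single-letter form of $\mcf C_T^o$ in general. We also do not determine $\mcf C_A^\ell$ for $\kappa>0$ when $q$ is not less noisy than $t$, except where the bounds of Theorem~\ref{thm:avg} meet.

\section{Examples}

\subsection{Binary Symmetric Channels}
Let $t$ and $\tilde t$ have crossover probabilities $\lambda<\tilde\lambda\le1/2$. Put $D=d(\lambda\|\tilde\lambda)$, so that $0<D\le C=1-h(\lambda)$. Then
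\[
E_o(r,a)=\min\{a+D,\ C-r\},\qquad
E_c(r,a)=\min\Big\{a+D\Big(1-\frac{r+a}{C}\Big),\ C-r\Big\}.
\]
For the first formula, $\Delta(Y|X)=D$ for every input, and the uniform input maximizes both $I(X;Y)$ and \eqref{eq:radius}.

For the second, consider an input whose output has bias $\mu\in[\lambda,1/2]$. On $[\lambda,\tilde\lambda]$, the function $\Delta(Y)/D+I(X;Y)/C$ equals $(1/C-1/D)h(\mu)$ plus an affine term. It is therefore convex, and it is at most $1$ at both ends. For $\mu\ge\tilde\lambda$ it equals $I(X;Y)/C\le1$. Hence $\Delta(Y|V)\le D(1-I(X;Y|V)/C)$, with equality when Alice time-shares constant and uniform inputs. The best $\beta$ is then $\min(a,C-r)$.

Thus the fingerprint survives coding in full against an open-loop forger, until $r+\alpha$ reaches $C$. Against a closed-loop forger it is paid for in channel uses. For $\lambda=.1$, $\tilde\lambda=.3$, $r=\kappa=.2$ and any less noisy $q$, the optimal average exponents are as follows.
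\begin{center}
\begin{tabular}{lccc}
 & noiseless forging link & closed loop & open loop\\\hline
classical key & $.100$ & $.173$ & $.268$\\
entangled key & $.200$ & $.241$ & $.331$
\end{tabular}
\end{center}

\subsection{Binary Erasure Channels}
Let $t,q,\tilde t$ have erasure probabilities $e,e_q,\tilde e$, with $e\le e_q$ and $e<\tilde e<1$. Every output distribution that Alice can produce has $\Delta=d(e\|\tilde e)$. Also $I(U;Y|W)-I(U;Z|W)=(e_q-e)I(U;X|W)$. By Theorem~\ref{thm:closed} and Corollary~\ref{cor:open}, the typical region against either forger is given by $r\le1-e$ and
\[
\alpha\le d(e\|\tilde e)+\min\Big\{\kappa,\ \frac{\kappa+e_q-e}{2},\ 1-e-r\Big\}.
\]
All three defenses appear in this formula, and $r+\alpha$ can exceed the capacity.

\appendices

\section{Preliminary Lemmas}\label{app:lemmas}
The test in the first lemma is the one behind the adversarial Stein lemma of \cite{BHLP}.

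\begin{lemma}\label{lem:test}
The function $\Delta$ is continuous. Given $\gamma>0$, each distribution $p$ on $\mcf Y$ has a function $g_p:\mcf Y\to(0,\infty)$ with $\sum_yp(y)\log g_p(y)\ge\Delta(p)-\gamma$ and the following property. For any fixed $p_1,\dots,p_n$, any closed-loop attack $\psi$, any $z^n$ and any real $c$,
\[
\psi\Big(\Big\{y^n:\sum_i\log g_{p_i}(y_i)\ge c\Big\}\,\Big|\,z^n\Big)\le2^{-c}.
\]
\end{lemma}
\begin{IEEEproof}
Choose a strictly positive $s_0\in\mcf H$. Restricting the minimum in $\Delta$ to $(1-\theta)\mcf H+\theta s_0$ gives a continuous function and changes the value by at most $-\log(1-\theta)$. So $\Delta$ is a uniform limit of continuous functions.

The minimizer $s_p$ is positive on the support of $p$. For $s\in\mcf H$, the derivative of $\KL(p\|(1-\theta)s_p+\theta s)$ at $\theta=0$ is nonnegative. This gives $\sum_ys(y)p(y)/s_p(y)\le1$, where the ratio is $0$ off the support of $p$. Put $g_p=2^{-\gamma}p/s_p+1-2^{-\gamma}$. Then $\sum p\log g_p\ge\Delta(p)-\gamma$, and $\sum sg_p\le1$ for all $s\in\mcf H$. Conditioning successively on the past shows that $\prod_ig_{p_i}(Y_i)$ has mean at most $1$ under $\psi(\cdot|z^n)$. Markov's inequality finishes the proof.
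\end{IEEEproof}

\begin{lemma}\label{lem:chernoff}
If $\Sigma$ is a sum of independent variables in $[0,c]$ and $\E\Sigma\le\mu$, then $\Pr(\Sigma>2\mu+n^2c)\le2^{-n^2}$.
\end{lemma}
\begin{IEEEproof}
We may assume $c>0$. Since $2^x\le1+x$ on $[0,1]$, we have $\E\,2^{\Sigma/c}\le e^{\mu/c}\le2^{2\mu/c}$. Apply Markov's inequality.
\end{IEEEproof}

The classical tag below is the polynomial tag of \cite{denBoer}. The quantum tag uses the approximately unbiased bases of \cite{KRSW}, which extend those of \cite{WF}.

\begin{lemma}\label{lem:tag}
Fix $\beta>0$, let $\log|\mcf M|=O(n)$, and let $P$ be a prime in $[2^{n\beta-1},2^{n\beta}]$, with $n$ large. Suppose Alice and Bob share either a uniform key with $P^2$ values or a maximally entangled state of local dimension $P$. Then for each message $m$, Alice can produce a tag $T$ that is uniform on $\mathbb F_P$, and Bob can check any one pair $(m',\tau')$, as follows. Given $(M,T)=(m,\tau)$, the pair $(m,\tau)$ passes with certainty, and each pair with $m'\ne m$ passes with probability at most $\eta=O(2^{-n\beta})$.
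\end{lemma}
\begin{IEEEproof}
Embed $\mcf M$ in $\mathbb F_P^L$ with $L=O(1)$.

With a key $(k_1,k_2)\in\mathbb F_P^2$, let $T=k_2+\sum_{j=1}^Lm_jk_1^j$, and let Bob recompute the tag. Given $(m,\tau)$, the value $k_1$ is uniform. A pair with $m'\neq m$ passes only if $\tau'-\tau=\sum_j(m'_j-m_j)k_1^j$, which has at most $L$ solutions. So $\eta\le L/P$.

With the state $P^{-1/2}\sum_k|k\rangle|k\rangle$, put $\zeta=\exp(2\pi\mathrm i/P)$ and
\[
|\phi_{m,\tau}\rangle=P^{-1/2}\sum_{k\in\mathbb F_P}\zeta^{\tau k+\sum_{j=1}^Lm_jk^{j+1}}|k\rangle .
\]
For each $m$, these vectors form an orthonormal basis. Alice measures in its complex conjugate. Her outcome $T$ is uniform, and $T=\tau$ leaves Bob with $|\phi_{m,\tau}\rangle$. Bob checks $(m',\tau')$ by measuring in the basis for $m'$ and comparing the outcome with $\tau'$. Weil's bound \cite[Theorem~5.38]{LN} states that $|\sum_k\zeta^{F(k)}|\le(\deg F-1)\sqrt P$ for a polynomial $F$ over $\mathbb F_P$ with $1\le\deg F<P$. For $m'\ne m$ the two exponents differ by a polynomial of degree between $2$ and $L+1$. Hence $|\langle\phi_{m',\tau'}|\phi_{m,\tau}\rangle|^2\le L^2/P$.
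\end{IEEEproof}

\section{Converse for Theorem~\ref{thm:closed}}\label{app:conv}

\subsection{A Lower Bound on Forgery}
Fix a code with message error at most $\epsilon$. Let $(\bar M,\bar Z^n)$ be the message and observation in the transmission that Gr\'ima intercepts. Let $(M,X^n,Y^n,Z^n)$ be a fictitious second transmission with the same key, a fresh message and fresh randomness. Its outputs $Y^n$ and $Z^n$ come from $t^{\otimes n}$ and $q^{\otimes n}$, independently given $X^n$. The two transmissions are independent given $K$. Put
\[
b=I(K;Y^n|\bar Z^n),\qquad F=1+\epsilon\log|\mcf M| .
\]
Fano's inequality gives
\begin{equation}\label{eq:fano}
I(M;Y^n|K,\bar Z^n)=I(M;Y^n|K)\ge\log|\mcf M|-F .
\end{equation}
For an attack $\psi$, define its cost
\begin{equation}\label{eq:cost}
\Lambda(\psi)=\E\,\KL\big(p_{Y^n|K}(\cdot|K)\,\big\|\,\psi(\cdot|\bar Z^n)\big)
=b+\E\,\KL\big(p_{Y^n|\bar Z^n}(\cdot|\bar Z^n)\,\big\|\,\psi(\cdot|\bar Z^n)\big).
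\end{equation}
The equality holds because $p_{Y^n|K}=p_{Y^n|K,\bar Z^n}$.

\begin{lemma}\label{lem:attack}
If $\alpha\ge0$ and $\Pr(\omega(\psi,\bar Z^n,\bar M,K)>2^{-n\alpha})\le\epsilon$, then
\[
n\alpha\,(1-2\epsilon-|\mcf M|^{-1})\le\Lambda(\psi)+1 .
\]
\end{lemma}
\begin{IEEEproof}
Let $\pi(m,k)=\sum_{y^n}p_{Y^n|K}(y^n|k)\varphi(\mcf M\setminus\{m\}|y^n,k)$. The fictitious transmission is decoded correctly with probability at least $1-\epsilon$, and $M=\bar M$ with probability $|\mcf M|^{-1}$. So $\E\,\pi(\bar M,K)\ge1-\epsilon-|\mcf M|^{-1}$. For each $(z^n,m,k)$, data processing gives
\[
\KL\big(p_{Y^n|K}(\cdot|k)\,\|\,\psi(\cdot|z^n)\big)\ge d(\pi\|\omega)\ge\pi\log(1/\omega)-1
\ge n\alpha\,\pi\,\mathbf 1\{\omega\le2^{-n\alpha}\}-1 .
\]
Take expectations and use $\pi\le1$.
\end{IEEEproof}

\subsection{Single-Letterization}
Define
\[
V_i=(\bar Z^n,Y^{i-1}),\qquad W_i=(V_i,Z_{i+1}^n),\qquad U_i=(W_i,K,M).
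\]
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of all else. Set $V=(J,V_J)$, $W=(J,W_J)$, $U=(J,U_J)$ and $(X,Y,Z)=(X_J,Y_J,Z_J)$. The channels are memoryless, so $V-W-U-X-(Y,Z)$.

Consider the following attack. At time $i$, Gr\'ima computes $p=p_{Y_i|V_i}(\cdot|z^n,y^{i-1})$ from his observation and Bob's past symbols. He then randomizes his input so that Bob's next symbol has law $s_p$. After a history for which $p$ is undefined, he acts arbitrarily. This is a closed-loop attack $\psi_c$. The chain rule in \eqref{eq:cost} gives
\begin{equation}\label{eq:c1}
\Lambda(\psi_c)=b+n\Delta(Y|V).
\end{equation}

By \eqref{eq:fano},
\begin{equation}\label{eq:c2}
\log|\mcf M|-F+b\le I(K,M;Y^n|\bar Z^n)=\sum_iI(K,M;Y_i|V_i)\le nI(U;Y|V).
\end{equation}

The pairs $(K,\bar Z^n)$ and $(K,Z^n)$ have the same law. Also $I(K;Z^n|\bar Z^n)\le I(K;Z^n)$, because $\bar Z^n-K-Z^n$. Therefore
\begin{equation}\label{eq:c3}
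b\le H(K|\bar Z^n)=\log|\mcf K|-I(K;Z^n)\le\log|\mcf K|-I(K;Z^n|\bar Z^n)\le\log|\mcf K| .
\end{equation}
It follows that
\begin{align}
2b-\log|\mcf K|&\le I(K;Y^n|\bar Z^n)-I(K;Z^n|\bar Z^n)\notag\\
&\le I(K,M;Y^n|\bar Z^n)-I(K,M;Z^n|\bar Z^n)+F\notag\\
&=n\,[I(U;Y|W)-I(U;Z|W)]+F.\label{eq:c4}
\end{align}
The second line uses \eqref{eq:fano} and $I(M;Z^n|K,\bar Z^n)\le\log|\mcf M|$. The last is the Csisz\'ar--K\"orner identity. It follows by summing over $i$ the equality
\[
I(K,M;Y^i,Z_{i+1}^n|\bar Z^n)-I(K,M;Y^{i-1},Z_i^n|\bar Z^n)=I(U_i;Y_i|W_i)-I(U_i;Z_i|W_i).
\]

\subsection{Cardinalities and Passage to the Limit}
In any admissible chain, replacing $W$ by $(V,W)$ and $U$ by $(V,W,U)$ changes none of the right sides in \eqref{eq:region}. Make this replacement, and apply Carath\'eodory's theorem three times.

First reweight $V$, preserving the three information quantities in \eqref{eq:region}. Four values suffice. Next, for each $v$, reweight $W$, preserving $p_{X|V=v}$, $H(Y|U,V=v)$ and the conditional average of $I(U;Y|W=w)-I(U;Z|W=w)$. These are $|\mcf X|+1$ numbers, so $|\mcf X|+2$ values suffice. Last, for each $w$, reweight $U$, preserving $p_{X|W=w}$, $H(Y|U,W=w)$ and $H(Z|U,W=w)$. Again $|\mcf X|+2$ values suffice.

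Now take a sequence of codes achieving $(r,\alpha,\kappa)$. Then $|\mcf M|\to\infty$ and $\epsilon\to0$. Inequality \eqref{eq:fano} gives $\log|\mcf M|=O(n)$, so $F=o(n)$. By Lemma~\ref{lem:attack} and \eqref{eq:c1}--\eqref{eq:c4}, the inequalities \eqref{eq:region} hold up to $o(1)$ with $\beta=b/n$. The alphabets are bounded and all terms are continuous, so a subsequential limit satisfies \eqref{eq:region}. \hfill$\blacksquare$

\section{Code Construction and Analysis for Theorem~\ref{thm:closed}}\label{app:code}
Let \eqref{eq:region} hold, with $V$ a function of $W$ and $W$ a function of $U$. Fix $0<\gamma<r/3$. Set sizes are rounded down to powers of two, which affects only constant factors.

\subsection{Code Construction}
\noindent\textbf{Codebook:} Let $R_0=|I(W;Y|V)-\gamma|^+$ and $R_1=|I(U;Y|W)-\gamma|^+$. Draw $v^n$ i.i.d.\ from $p_V$. Draw $2^{nR_0}$ sequences $w^n(j)$ independently from $p_{W|V}^{\otimes n}(\cdot|v^n)$. For each $j$, draw $2^{nR_1}$ sequences $u^n(j,l)$ independently from $p_{U|W}^{\otimes n}(\cdot|w^n(j))$.

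Identify the set $\mcf S$ of indices $(j,l)$ with $\mcf M\times\mcf T$, where $|\mcf T|=2^{n\beta}$. The message rate is $R_0+R_1-\beta\ge r-2\gamma$.

\noindent\textbf{Tags:} Let $|\mcf K|=2^{n\kappa}$. Draw a public table of independent tags $\tau(m,k)$, each uniform on $\mcf T$.

\noindent\textbf{Encoder:} Alice forms the index $S=(M,\tau(M,K))$ and passes $u^n(S)$ through $p_{X|U}^{\otimes n}$.

\noindent\textbf{Decoder:} Write $g_v$ for the function of Lemma~\ref{lem:test} belonging to $p_{Y|V=v}$, and let
\begin{equation}\label{eq:B}
\mcf B=\Big\{y^n:\sum_i\log g_{v_i}(y_i)\ge n(\Delta(Y|V)-2\gamma)\Big\}.
\end{equation}
Bob decodes an index $(m',\tau')$ from $y^n$ by successive typicality decoding, without using the key. He outputs $m'$ if $y^n\in\mcf B$ and $\tau(m',k)=\tau'$. Otherwise he outputs $\mathbf{!}$.

\subsection{Message Error Analysis}
Let $\mcf G$ be the set of pairs $(s,z^n)$, with $s=(j,l)$, such that
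\[
p_{Z|U}^{\otimes n}(z^n|u^n(s))\le2^{n(I(U;Z|W)+\gamma)}\,p_{Z|W}^{\otimes n}(z^n|w^n(j)).
\]
Suppose first that $S$ is uniform, and average over the codebook. Bob's index is wrong with vanishing probability, by the standard analysis of superposition coding \cite{EGK}. The events $Y^n\notin\mcf B$ and $(S,Z^n)\notin\mcf G$ have vanishing probability by the law of large numbers. Fix a codebook for which the sum $\epsilon_n$ of these three probabilities tends to zero.

Averaged over the tag table, $(M,\tau(M,K))$ is uniform. So with probability at least $1/2$, the table keeps this sum at most $2\epsilon_n$. The message error is then at most $2\epsilon_n$.

\subsection{Type I Error Analysis}
Write $z$ for $z^n$. Define
\[
\hat p(z|s)=p_{Z|U}^{\otimes n}(z|u^n(s))\,\mathbf 1\{(s,z)\in\mcf G\},\qquad
\bar p(z)=\frac1{|\mcf S|}\sum_s\hat p(z|s),\qquad
Q(z)=2^{-nR_0}\sum_jp_{Z|W}^{\otimes n}(z|w^n(j)).
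\]
Both $\bar p$ and $Q$ have total mass at most $1$. Moreover $\hat p(z|s)\le A\,Q(z)$, where $A=2^{n(R_0+I(U;Z|W)+\gamma)}$.

For fixed $(z,k)$, the quantity
\[
\xi_k(z)=\frac1{|\mcf M|}\sum_m\hat p(z|m,\tau(m,k))
\]
has mean $\bar p(z)$ and is a sum of independent terms in $[0,AQ(z)/|\mcf M|]$. By Lemma~\ref{lem:chernoff}, except with probability $2^{-n^2}$,
\begin{equation}\label{eq:xi}
\xi_k(z)\le\Xi(z):=2\bar p(z)+n^2AQ(z)/|\mcf M| .
\end{equation}

Now fix $z$ and a target $(m',\tau')$. Let $\xi'_k(z)$ be $\xi_k(z)$ with the term $m=m'$ omitted. It is independent of $\tau(m',k)$. The sum
\[
\Gamma(z,m',\tau')=\frac1{|\mcf K|}\sum_k\mathbf 1\{\tau(m',k)=\tau'\}\,\min\{\xi'_k(z),\Xi(z)\}
\]
has independent terms in $[0,\Xi(z)/|\mcf K|]$ and mean at most $\bar p(z)/|\mcf T|$. Except with probability $2^{-n^2}$,
\begin{equation}\label{eq:Gamma}
\Gamma(z,m',\tau')\le2\bar p(z)/|\mcf T|+n^2\Xi(z)/|\mcf K| .
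\end{equation}

There are only $2^{O(n)}$ inequalities \eqref{eq:xi} and \eqref{eq:Gamma}. Hence some table satisfies all of them together with the requirement of the previous subsection. Fix such a table. By \eqref{eq:xi}, the minimum in $\Gamma$ equals $\xi'_k(z)$. Thus
\[
\Gamma(z,m',\tau')=\Pr\big(Z^n=z,\ (S,Z^n)\in\mcf G,\ M\ne m',\ \tau(m',K)=\tau'\big).
\]

For any closed-loop attack, Lemma~\ref{lem:test} gives $\psi(\mcf B|z)\le2^{-n(\Delta(Y|V)-2\gamma)}$. Therefore
\begin{align*}
\E\big[\omega\,\mathbf 1\{(S,Z^n)\in\mcf G\}\big]
&\le\sum_z\psi(\mcf B|z)\max_{m',\tau'}\Gamma(z,m',\tau')\\
&\le2^{-n(\Delta(Y|V)-2\gamma)}\Big(\frac2{|\mcf T|}+\frac{2n^2}{|\mcf K|}+\frac{n^4A}{|\mcf K||\mcf M|}\Big).
\end{align*}
The first two terms in parentheses are $O(n^22^{-n\beta})$, since $\beta\le\kappa$. The exponent of the third is
\[
\kappa-\beta+R_1-I(U;Z|W)-\gamma\ \ge\ \kappa-\beta+I(U;Y|W)-I(U;Z|W)-2\gamma\ \ge\ \beta-2\gamma .
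\]
So the expectation is $O(n^42^{-n(\alpha-4\gamma)})$. By Markov's inequality, uniformly in $\psi$,
\[
\Pr\big(\omega>2^{-n(\alpha-5\gamma)}\big)\le2\epsilon_n+O(n^42^{-n\gamma}).
\]
As $\gamma$ is arbitrary, $(r,\alpha,\kappa)\in\mcf C_T^c$. \hfill$\blacksquare$

\section{Code Construction and Analysis for Theorems~\ref{thm:avg} and~\ref{thm:ent}}\label{app:avgcode}
Put $a=\kappa/2$ for a classical key and $a=\kappa$ for an entangled key. We achieve $E_\ell(r,a)$. Fix $0<\gamma<r/3$ and let $|\mcf M|=\lfloor2^{n(r-2\gamma)}\rfloor$.

For a tag rate $\beta\le a$ chosen below, Alice forms the tag $T$ of Lemma~\ref{lem:tag} and sends $(M,T)$ with a channel code. If $\beta=0$, there is no tag, and we take $P=\eta=1$. Bob's channel decoder returns a pair when $y^n$ lies in a set $\mcf D$, and he raises the alarm otherwise. He accepts the decoded message if the pair passes his check.

The index $(M,T)$ is uniform, so the message error is at most the average error of the channel code. Given $(M,T)$, Bob's observation under attack is independent of his key or quantum share. Lemma~\ref{lem:tag} therefore bounds the average type I error, for every $q$, by
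\begin{equation}\label{eq:product}
\eta\,\sup_{\psi,z^n}\psi(\mcf D|z^n).
\end{equation}

\subsection{Closed-Loop Forger}
Take $V$, $X$ and $\beta$ attaining \eqref{eq:Ec}. Draw $v^n$ i.i.d., and draw $|\mcf M|P$ codewords independently from $p_{X|V}^{\otimes n}(\cdot|v^n)$. Their rate is at most $I(X;Y|V)-2\gamma$. Bob uses typicality decoding and also requires $y^n$ to lie in the set $\mcf B$ of \eqref{eq:B}. Some codebook has vanishing error. Since $\mcf D\subseteq\mcf B$, Lemma~\ref{lem:test} shows that \eqref{eq:product} is $O(2^{-n(\beta+\Delta(Y|V)-2\gamma)})$.

\subsection{Open-Loop Forger}
Take $p_X$ attaining \eqref{eq:Eo}. Write $I=I(X;Y)$ and let $\beta=\min(a,I-r)$. Let $\mcf B(x^n)$ be the set of $y^n$ with $p_Y^{\otimes n}(y^n)>0$ that satisfy
\begin{align}
\textstyle\sum_i\log g_{t_{x_i}}(y_i)&\ge n(\Delta(Y|X)-2\gamma),\label{eq:t1}\\
\textstyle\sum_i\log g_{p_Y}(y_i)&\ge n(\Delta(Y)-2\gamma),\label{eq:t2}\\
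t^{\otimes n}(y^n|x^n)&\ge2^{n(I-\gamma)}p_Y^{\otimes n}(y^n).\label{eq:t3}
\end{align}
Draw $N=|\mcf M|P\le2^{n(I-2\gamma)}$ codewords $X^n(s)$ independently from $p_X^{\otimes n}$. Bob decodes $s$ if it is the unique index with $y^n\in\mcf B(X^n(s))$.

For a fixed $y^n$ with $p_Y^{\otimes n}(y^n)>0$, a random codeword satisfies \eqref{eq:t3} with probability at most $2^{-n(I-\gamma)}$. The transmitted codeword satisfies all three conditions with probability tending to one. So the expected decoding error vanishes.

Fix a forging input $\tilde x^n$. The variables $\tilde t^{\otimes n}(\mcf B(X^n(s))|\tilde x^n)$ are independent over $s$. By \eqref{eq:t1} and Lemma~\ref{lem:test}, each is at most $2^{-n(\Delta(Y|X)-2\gamma)}$. The set defined by \eqref{eq:t2} has probability at most $2^{-n(\Delta(Y)-2\gamma)}$ under $\tilde x^n$. Each of its points lies in $\mcf B(X^n(s))$ with probability at most $2^{-n(I-\gamma)}$. Hence each variable has mean at most $2^{-n(I+\Delta(Y)-3\gamma)}$.

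Apply Lemma~\ref{lem:chernoff} and a union bound over $\tilde x^n$. Some codebook has vanishing error and satisfies
\[
\max_{\tilde x^n}\tilde t^{\otimes n}(\mcf D|\tilde x^n)\le2N2^{-n(I+\Delta(Y)-3\gamma)}+n^22^{-n(\Delta(Y|X)-2\gamma)} .
\]
An open-loop attack is a mixture of fixed inputs. Thus \eqref{eq:product} has exponent at least
\[
\min\{I+\Delta(Y)-r,\ \beta+\Delta(Y|X)\}-2\gamma .
\]
If $\beta=a$, the minimum is $E_o(r,a)$. If $\beta=I-r$, it equals $I+\Delta(Y)-r\ge E_o(r,a)$, because $\Delta(Y|X)\ge\Delta(Y)$. \hfill$\blacksquare$

\section{Converses for Theorems~\ref{thm:avg} and~\ref{thm:ent}, and Proof of Corollary~\ref{cor:open}}\label{app:avgconv}

\subsection{Classical Keys}
For $\ell=c$, use Theorem~\ref{thm:closed} and $I(U;Y|V)\le I(X;Y|V)$. In general $\beta\le\kappa$. If $q$ is less noisy than $t$, then $I(U;Y|W)\le I(U;Z|W)$, and so $\beta\le\kappa/2$.

For $\ell=o$, keep the notation of Appendix~\ref{app:conv}. The law $p_X$ is the average of the input marginals. We use two open-loop attacks.

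In the first, $\psi_1$, Gr\'ima samples $x^n$ from $p_{X^n|\bar Z^n}(\cdot|z^n)$. He then makes Bob's symbols independent with laws $s_{t_{x_i}}$. Joint convexity of divergence in \eqref{eq:cost} gives
\begin{equation}\label{eq:o1}
\Lambda(\psi_1)\le b+\E\sum_i\KL(t_{X_i}\|s_{t_{X_i}})=b+n\Delta(Y|X).
\end{equation}

In the second, $\psi_2$, he makes Bob's symbols i.i.d.\ with law $s=s_{p_Y}$. Then $\Lambda(\psi_2)=I(K;Y^n)+\KL(p_{Y^n}\|s^{\otimes n})$. By \eqref{eq:fano} and data processing,
\begin{equation}\label{eq:o2}
I(K;Y^n)+\log|\mcf M|-F\le I(K,M;Y^n)\le I(X^n;Y^n)\le nI(X;Y).
\end{equation}
Also
\begin{equation}\label{eq:o3}
I(X^n;Y^n)+\KL(p_{Y^n}\|s^{\otimes n})=n\sum_xp_X(x)\KL(t_x\|s)=n[I(X;Y)+\Delta(Y)].
\end{equation}
Hence $\Lambda(\psi_2)\le n[I(X;Y)+\Delta(Y)]-\log|\mcf M|+F$.

Apply Lemma~\ref{lem:attack} to both attacks and take a subsequence along which $p_X$ and $b/n$ converge. Together with \eqref{eq:o2}, this gives $r\le I(X;Y)$ and $\alpha\le E_o(r,\lim b/n)$. By \eqref{eq:c3}, $\lim b/n\le\kappa$. If $q$ is less noisy than $t$, then \eqref{eq:c4} gives $\lim b/n\le\kappa/2$. This completes the proof of Theorem~\ref{thm:avg}. \hfill$\blacksquare$

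\subsection{Quantum Keys}
We use standard properties of quantum relative entropy \cite{Wilde}. Let $\rho_{MX^nY^nB}$ be the state of an honest transmission before Bob measures. Alice's choice of measurement cannot change Bob's marginal, so $\rho_{MB}=p_M\otimes\rho_B$. Put $b=I(B;Y^n)$. Since $Y^n$ is classical, $b\le\log\dim B$.

Let Gr\'ima use an attack $\psi$ that ignores $Z^n$. The intercepted message $\bar M$, Bob's share and Bob's observation are then in the state $p_{\bar M}\otimes\rho_B\otimes\psi$. Compare this with $p_{\bar M}\otimes\rho_{BY^n}$. Bob's output lies outside $\{\bar M,\mathbf{!}\}$ with probability at most $2^{-n\alpha}$ in the former. In the latter, this probability is at least $1-\epsilon-|\mcf M|^{-1}$. Monotonicity of relative entropy under measurement gives
\begin{equation}\label{eq:q1}
n\alpha(1-\epsilon-|\mcf M|^{-1})-1\le\KL(\rho_{BY^n}\|\rho_B\otimes\psi)=b+\KL(p_{Y^n}\|\psi).
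\end{equation}
Data processing and Fano's inequality give $I(M;Y^n|B)=I(M;Y^n,B)\ge\log|\mcf M|-F$. Since $Y^n$ is generated from $X^n$ alone,
\begin{equation}\label{eq:q2}
b+\log|\mcf M|-F\le I(M,B;Y^n)\le I(X^n;Y^n)\le nI(X;Y).
\end{equation}

For $\ell=o$, use $\psi_1$ with $x^n$ sampled from $p_{X^n}$. Then $\KL(p_{Y^n}\|\psi_1)\le n\Delta(Y|X)$, as in \eqref{eq:o1}. Use also $\psi_2$, for which \eqref{eq:q2} and \eqref{eq:o3} bound the right side of \eqref{eq:q1} by $n[I(X;Y)+\Delta(Y)]-\log|\mcf M|+F$. In the limit, $r\le I(X;Y)$ and $\alpha\le E_o(r,\kappa)$.

For $\ell=c$, let $V=(J,Y^{J-1})$ and use $\psi_c$ without the conditioning on $\bar Z^n$. Then $\KL(p_{Y^n}\|\psi_c)=n\Delta(Y|V)$. Memorylessness gives $I(X^n;Y^n)=nI(X;Y|V)$. With $\beta=b/n$, inequalities \eqref{eq:q1} and \eqref{eq:q2} give the constraints in \eqref{eq:Ec} up to $o(1)$. Reduce $V$ to three values and pass to a convergent subsequence to obtain $\alpha\le E_c(r,\kappa)$. This completes the proof of Theorem~\ref{thm:ent}. \hfill$\blacksquare$

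\subsection{Proof of Corollary~\ref{cor:open}}
An open-loop attack on the original channel is an allowed closed-loop attack on its $j$-fold product. Codes for the product channel therefore remain secure, and fewer than $j$ leftover symbols can be ignored. This gives one inclusion.

Conversely, view a code of length $n$ as a code of length one for the $n$-fold product. At length one, the two classes of attacks coincide. Inequalities \eqref{eq:c1}--\eqref{eq:c4} and Theorem~\ref{thm:closed} then place
\[
\big(\log|\mcf M|-F,\ \Lambda(\psi_c),\ \log|\mcf K|+F\big)
\]
in $\mcf C_T^c(t^{\otimes n},q^{\otimes n},\tilde t^{\otimes n})$. Divide by $n$ and apply Lemma~\ref{lem:attack} to get the other inclusion.

If $\Delta$ is affine on the convex hull of the $t_x$, then $\Delta(Y|V)=\Delta(Y|X)$ whenever $V-X-Y$. The open-loop bound \eqref{eq:o1} can then replace \eqref{eq:c1} in Appendix~\ref{app:conv}, which gives $\mcf C_T^o\subseteq\mcf C_T^c$. \hfill$\blacksquare$

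\end{document}
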